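# THE LIMITS OF TIGHTENING CONFIDENCE SETS WITH TRANSITION PREDICTIONS IN UPPER-OCCUPANCY FTRL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TP-FTRL learns an adversarial MDP by using an untrusted transition prediction to tighten the confidence sets of upper-occupancy FTRL. We determine the best regret this design can reach. We consider every nested convex rule that builds each state–action pair's set from that pair's own samples and prediction, is valid for all kernels, and is no wider than empirical Bernstein up to constants. With horizon $K$, $S$ states, $A$ actions, $T$ episodes, at most $d$ successors per pair, and an **exact** prediction, the optimal worst-case regret over these rules is

$$\tilde\Theta\Big(K\sqrt{\min\{d,\ (S/K)\sqrt d\}\,SAT}\Big).$$

This assumes polynomially large $T$, $12\log_d S\le K\le S/8$, a logarithmic size condition, and an adaptive adversary. With one fixed loss function, the lower bound and the size condition each weaken by a factor depending only on $A$. For $d\le(S/K)^2$, the optimum is attained by ignoring the prediction. For larger $d$, it is attained by an identity test. We also improve the leading term of the discrepancy bound for TP-FTRL by a factor $\sqrt K$, and show that the improved bound holds without using the prediction.

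## 1 INTRODUCTION

A standard approach to adversarial MDPs with unknown transitions and bandit feedback maintains a confidence set of kernels. It divides each observed loss by the largest visitation probability that this set allows (Jin et al., 2020). Anonymous (2027) adds a prediction $\tilde P$ through a likelihood-ratio constraint. The resulting algorithm, TP-FTRL, has the guarantee

$$\tilde{\mathcal O}\Big(K\sqrt{SAT}\,\min\big\{\sqrt{K(1+\kappa)},\sqrt S\big\}\Big),\tag{1}$$

where $\kappa$ measures the empirical discrepancy of the prediction. Likelihood ratios are only one way to obtain valid constraints from a prediction, which leads to our question:

*How small can the regret become if the prediction tightens the confidence sets in the best valid way?*

We answer it, up to logarithms and for large $T$, for sets built separately at each state–action pair.

### 1.1 Challenges

**Minimax lower bounds are too weak.** Against oblivious losses, other algorithms achieve $\tilde{\mathcal O}(K\sqrt{SAT})$ without predictions. A larger lower bound must come from the coverage requirement and the loss estimator.

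**The sets have arbitrary shape.** A rule may test the prediction and shrink around it. We need directions in which most pairs' sets remain wide at the same time.

**Width need not cause regret.** The learner may use only the actions whose sets are narrow, or avoid uncertain transitions altogether.

### 1.2 Contributions

Let $\varphi(d)=\min\{d,(S/K)\sqrt d\}$.

1. **A lower bound for every admissible rule.** Under the size conditions of Theorem 4, every rule in the class leaves FTRL with regret $\Omega(K\sqrt{\varphi(d)SAT})$, even when the prediction is exact. The bound extends to any update with small regret on its estimated losses.
2. **A matching rule.** An identity test attains this rate up to logarithms and lower-order terms, and it keeps guarantee (1) for every prediction.
3. **A sharper discrepancy bound.** The factor $\sqrt{K(1+\kappa)}$ in (1) can be replaced by $\sqrt{1+\kappa}$, even if the prediction is ignored. The reason is that $1+\kappa$ bounds the number of observed successors, up to logarithms.

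## 2 Related Work

**Adversarial MDPs.** The minimax lower bound is $\Omega(K\sqrt{SAT})$ (Domingues et al., 2021). Li & Tsuchiya (2026) and Zhang (2026) match it against oblivious adversaries by changing the loss estimates. Both identify upper-occupancy bias as an obstacle in the earlier analysis. We prove that this bias causes regret for every admissible rule. Upper bounds that depend on the number of successors are known for stochastic MDPs (Fruit et al., 2020).

**Limits of predictions and optimism.** Lyu et al. (2025) show that predictions of unknown quality cannot improve minimax sample complexity with a generative model. Simchowitz & Jamieson (2019) prove gap-dependent lower bounds for optimistic algorithms. Neither result gives a worst-case regret bound above the minimax rate.

**Statistical tools.** Fourth-root limits for honest confidence sets go back to Li (1989). Our prior combines the paired perturbations of Paninski (2008) with sparsity as in Baraud (2002), and our coupling is that of Marton (1986). The upper bounds use the second-order expansion of Jin et al. (2020), a total-variance argument (Azar et al., 2017), and Pinsker's inequality with an entropy chain rule (Russo & Van Roy, 2016).

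## 3 Preliminaries

The $S$ states form layers $\mathcal S_0,\dots,\mathcal S_K$, of which the first and last are singletons. There are $A\ge2$ actions, and an unknown kernel $P$ moves between consecutive layers. Its *branching factor* is the largest support size of a row $P(\cdot|s,a)$. The learner receives a fixed prediction $\tilde P$, which may have zero entries.

In episode $t$, an adversary who knows the algorithm and the past chooses losses $\ell_t(s,a)\in[0,1]$. The learner plays a policy $\pi_t$ and sees its trajectory and the losses along it. Write $q^{P,\pi}$ for the occupancy measure and $q_t=q^{P,\pi_t}$. The regret is

$$\mathrm{Reg}_T=\max_\pi\sum_{t\le T}\langle q_t-q^{P,\pi},\ell_t\rangle .$$

We give each pair an independent stream of $T$ i.i.d. successors, whose $j$th entry is read at the $j$th visit. Let $I_t(s,a)$ indicate a visit in episode $t$. Let $N_t(s,a)$ and $\bar P_t$ be the count and the empirical kernel before that episode. Fix $\delta\le1/16$ and put

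$$\iota=\ln\frac{8SAT}\delta,\qquad \Lambda=\ln\frac{2SA}\delta,\qquad \kappa=\max_{t\le T,\,s,a}\frac{N_t(s,a)}{\Lambda}\,\mathrm{KL}\big(\bar P_t(\cdot|s,a)\,\|\,\tilde P(\cdot|s,a)\big).$$

We write $\mathsf h^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. The letters $c$ and $C$ denote positive absolute constants.

## 4 LEARNING WITH ADMISSIBLE CONFIDENCE RULES

### 4.1 Admissible Rules

Fix a sufficiently large absolute constant $c_0\ge2$.

**Definition 1** (Admissible Rule)**.** *A rule gives each pair closed sets $\mathcal C^0(s,a)\supseteq\dots\supseteq\mathcal C^T(s,a)$ of next-state distributions. It is admissible if it has two properties.*

- *Locality. Given the pair, the layer sizes, $A$, $T$ and $\delta$, the set $\mathcal C^j(s,a)$ is a function of $\tilde P(\cdot|s,a)$ and the first $j$ entries of that pair's stream.*
- *Coverage and width. For every $P$ and $\tilde P$, the following holds for all $(s,a,j)$ simultaneously with probability at least $1-\delta$. The set $\mathcal C^j(s,a)$ contains $P(\cdot|s,a)$, and each of its members $p$ satisfies*

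$$|p(s')-P(s'|s,a)|\le\sqrt{P(s'|s,a)\beta}+\beta\quad\text{for all }s',\qquad \beta=\frac{c_0\iota}{\max\{1,j\}}.\tag{2}$$

Episode $t$ uses $\mathcal C_t=\prod_{s,a}\mathcal C^{N_t(s,a)}(s,a)$. Let $\tau$ be the number of episodes before coverage or (2) first fails, with $\tau=T$ if neither does.

The running intersection of empirical Bernstein sets is admissible and convex, with failure probability at most $\delta/2$. TP-FTRL further requires each row's likelihood to be at least $e^{-\Lambda}$ times that of the prediction. This rule is also admissible and convex (Anonymous, 2027, Lemmas 1, 2 and 7).

### 4.2 Upper-Occupancy Learners

An *upper-occupancy learner* chooses $\hat P_t\in\mathcal C_t$ and $\pi_t$ from the history and the prediction in any way. If $\mathcal C_t$ is empty, it plays arbitrarily. Define

$$\hat q_t=q^{\hat P_t,\pi_t},\qquad u_t(s,a)=\max_{\hat P\in\mathcal C_t}q^{\hat P,\pi_t}(s,a),\qquad \hat\ell_t(s,a)=\frac{\ell_t(s,a)I_t(s,a)}{u_t(s,a)+\gamma}.$$

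Its *estimated regret* is $\widehat{\mathrm{Reg}}=\max_\pi\sum_{t\le\tau}\langle\hat q_t-q^{P,\pi},\hat\ell_t\rangle$.

By *FTRL* we mean the update and tuning of TP-FTRL, run with a convex admissible rule. Over the occupancy measures of kernels in $\mathcal C_t$, it minimizes

$$F_t(q)=\sum_{t'<t}\langle q,\hat\ell_{t'}\rangle+\frac1\eta\sum_{s,a,s'}q(s,a,s')\ln q(s,a,s'),\qquad \eta=\gamma=\sqrt{\frac{2K\ln(A^2S^3/\delta)}{3SAT}}.$$

### 4.3 Confidence Sets from Identity Tests

Daskalakis et al. (2018) prove the following. Given a distribution $\tilde p$ on $k$ symbols, $\mathcal O(\sqrt k/\rho)$ samples from $p$ suffice to distinguish $p=\tilde p$ from $\mathsf h^2(p,\tilde p)\ge\rho$ with error probability at most $1/3$.

The *tested rule* starts from the running Bernstein intersection. Consider a row whose prediction $\tilde p$ has support size $k$. At each sample size $j=1,2,4,\dots$, the rule does the following.

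1. Set $\rho_j=C\sqrt k\,\iota/j$. If $\rho_j\ge2$, do nothing.
2. Otherwise, test the first $j$ samples at radius $\rho_j$, with error probability at most $e^{-\iota}$.
3. If the test accepts, impose $\mathsf h^2(p,\tilde p)\le\rho_j$ from then on.

**Proposition 1.** *The tested rule is admissible and convex. If $\tilde P=P$, all its tests accept with probability at least $1-\delta$.*

The proof is in Appendix B.1.

## 5 Theoretical Results

### 5.1 Regret Bounds via Observed Branching

Let $D$ be the largest number of distinct successors observed from one pair before episode $T$. The next two results are proved in Appendices C.1 and B.2.

**Theorem 1** (Branching-Dependent Bound)**.** *For every convex admissible rule and every prediction, with probability at least $1-5\delta$, FTRL satisfies*

$$\mathrm{Reg}_T=\mathcal O\big(K\iota\sqrt{DSAT\ln S}+K^2S^3A\iota^2\big).$$

**Proposition 2.** *For every sequence of observations and every prediction, $D\le1+5\kappa\Lambda\log_2(4T)$.*

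Together they give the leading term

$$\tilde{\mathcal O}\big(K\sqrt{\min\{1+\kappa,S\}\,SAT}\big).\tag{3}$$

This applies to TP-FTRL and saves $\sqrt K$ in the discrepancy term of (1). It also applies to the Bernstein rule, which never reads $\tilde P$. Since Proposition 2 is deterministic, $\kappa$ in (3) may be evaluated at the best prediction in hindsight for the learner's own data.

### 5.2 Regret Bounds for Exact Predictions

The next two theorems are proved in Appendices C.2 and C.3.

**Theorem 2** (Exact-Prediction Bound)**.** *Suppose $\tilde P=P$ and $P$ has branching factor at most $d$. With probability at least $1-6\delta$, FTRL with the tested rule satisfies*

$$\mathrm{Reg}_T=\mathcal O\big(K\iota\sqrt{\varphi(d)SAT\ln S}+K^2S^3A\iota^2\big).$$

**Theorem 3** (Lower Bound for Every Admissible Rule)**.** *Suppose*

$$2\le d\le S,\qquad 12\log_dS\le K\le S/8,\qquad T\ge CK^2S^5A^3\iota^4,\tag{4}$$

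*and let $R=K\sqrt{\varphi(d)SAT}$. There is a layering of the states such that, for every admissible rule, some kernel $P$ with branching factor at most $d$ and some adaptive adversary have the following property. Every upper-occupancy learner with this rule, $\tilde P=P$ and $\gamma\ge KS^2A/T$ satisfies*

$$\Pr\{\mathrm{Reg}_T\ge cR\}\ge\tfrac1{20}\qquad\text{or}\qquad \mathbb E\,\widehat{\mathrm{Reg}}+\gamma SAT\ge cR .$$

*The same holds with one fixed loss function if $R$ is replaced by $R/\sqrt A$.*

For FTRL, (4) implies the condition on $\gamma$, and Lemma 3 gives $\mathbb E\,\widehat{\mathrm{Reg}}+\gamma SAT=\mathcal O(\sqrt{KSAT\Lambda})$. The second alternative is therefore impossible when $K\varphi(d)\ge C\Lambda$, or when $K\varphi(d)\ge CA\Lambda$ in the fixed-loss case. Condition (4) also absorbs the additive term of Theorem 2. This proves our main result.

**Theorem 4** (Optimal Regret over Admissible Rules)**.** *Assume (4) and $K\varphi(d)\ge C\Lambda$. Consider exact predictions and branching factor at most $d$. With every convex admissible rule, FTRL has regret $\Omega(R)$ on some instance with probability at least $1/20$. With the tested rule, it has regret $\tilde{\mathcal O}(R)$ on every instance with probability at least $1-6\delta$.*

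Under these assumptions there are three consequences.

- If $d\le(S/K)^2$, then $\varphi(d)=d$. By Theorem 1, ignoring the prediction is optimal up to logarithms.
- For unrestricted kernels, $R=\min\{K,\sqrt K\,S^{1/4}\}\,S\sqrt{AT}$. When $K\le\sqrt S$, no admissible rule improves on $KS\sqrt{AT}$, even with an exact prediction. For larger $K$, the best possible saving is a factor $\sqrt K/S^{1/4}$.
- Bound (3) is tight up to logarithms for $\kappa$ up to order $\min\{S,(S/K)^2\}$. This covers the range $\kappa\lesssim S/K$ in which (1) improves on its worst case. Indeed, the method of types gives $\Pr\{j\,\mathrm{KL}(\bar p\|p)>x\}\le(j+1)^de^{-x}$ for $j$ samples on $d$ symbols. On the hard instance, a union bound then gives $\kappa\le(d+2)\iota/\Lambda$ with probability at least $1-1/T$.

**Remark 1.** *Theorem 3 also holds when $\tilde P$ is any fixed mixture of $P$ and the uniform kernel, so requiring full support does not avoid it. Its proof needs only that the predicted rows at the choice states do not depend on the lane assignment defined in Appendix B.3.*

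## 6 Conclusion

For large $T$ and under the stated size conditions, we found the best regret that upper-occupancy FTRL can obtain from an exact prediction through admissible confidence rules. The optimum falls below the prediction-free guarantee only when the branching factor exceeds $(S/K)^2$. Our lower bound does not cover other loss estimators, sets wider than (2), or rules that consult losses or other rows.

# A Auxiliary Estimates

Let $\mathbb E_t$ condition on everything up to the choice of $\hat P_t$, $\pi_t$ and $\ell_t$. The event $\{t\le\tau\}$ is known at that point. Define

$$\beta_t(s,a)=\frac{c_0\iota}{\max\{1,N_t(s,a)\}},\qquad W_t=\sum_{s,a}q_t(s,a)\beta_t(s,a),\qquad U_t=\sum_y\max_{\hat P\in\mathcal C_t}|q^{\hat P,\pi_t}(y)-q_t(y)|.$$

Within one episode we drop $t$ and $\pi_t$. We write $q(y|s)$ and $q(y|s,a)$ for the probability of reaching $y$ from $s$ and from $(s,a)$. We will use

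$$|a-b|\le2\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2.\tag{5}$$

For $t\le\tau$ we have $q_t,\hat q_t\le u_t$, and hence

$$\mathbb E_t\hat\ell_t\le\ell_t,\qquad \hat q_t(s,a)\big(\ell_t-\mathbb E_t\hat\ell_t\big)(s,a)\le u_t(s,a)-q_t(s,a)+\gamma.\tag{6}$$

**Lemma 1.** *We have $\sum_tW_t=\mathcal O(SA\iota^2)$, both in expectation and with probability at least $1-\delta$.*

*Proof.* Let $Z_t=K^{-1}\sum_{s,a}I_t(s,a)/\max\{1,N_t(s,a)\}\in[0,1]$. Then $W_t=c_0\iota K\,\mathbb E_tZ_t$ and $K\sum_tZ_t\le SA(2+\ln T)$, which gives the first claim. Since $\mathbb E_te^{-Z_t}\le e^{-\mathbb E_tZ_t/2}$, Markov's inequality gives $\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2\ln(1/\delta)$ with probability at least $1-\delta$. □

**Lemma 2.** *Let $t\le\tau$, $\hat P\in\mathcal C_t$ and $y\in\mathcal S_k$. Put $f_y(s,a,s')=q(y|s')-q(y|s,a)$ for $s$ before layer $k$, and $f_y=0$ otherwise. Then*

$$\Big(\sqrt{q^{\hat P}(y)}-\sqrt{q(y)}\Big)^2\le4KSW,\tag{7}$$

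$$|q^{\hat P}(y)-q(y)|\le\sum_{s,a,s'}q(s,a)\,|(\hat P-P)(s'|s,a)|\,|f_y(s,a,s')|+18K^2SW.\tag{8}$$

*Proof.* We have $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}$. Treating entries with $P<\beta$ and $P\ge\beta$ separately, (2) shows that each row has $\mathsf h^2(\hat P,P)\le4S\beta$.

Let $Q_j$ be the trajectory law that uses $P$ for the first $j$ transitions and $\hat P$ afterwards. Then $\mathsf h^2(Q_j,Q_{j+1})\le4S\sum_{s\in\mathcal S_j,a}q(s,a)\beta(s,a)$. The triangle inequality, Cauchy–Schwarz and data processing give (7).

Let $W(s')=\sum_{s,a}q(s,a|s')\beta(s,a)$ and $g(s')=|q^{\hat P}(y|s')-q(y|s')|\le1$. The same argument started at $s'$ gives $g(s')^2\le16KSW(s')$. Telescoping over the laws $Q_j$, and using that each row of $\hat P-P$ sums to zero,

$$q^{\hat P}(y)-q(y)=\sum_{j<k}\ \sum_{s\in\mathcal S_j,a,s'}q(s,a)(\hat P-P)(s'|s,a)\big[q^{\hat P}(y|s')-q(y|s,a)\big].$$

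The bracket has absolute value at most $|f_y|+g(s')$. By (2), $|\hat P-P|\,g\le Pg^2+2\beta$. Since $\sum_{s'\notin\mathcal S_0}q(s')W(s')\le KW$, the terms involving $g$ total at most $16K^2SW+2SW$. □

**Lemma 3.** *FTRL satisfies $\mathbb E\,\widehat{\mathrm{Reg}}\le K\ln(S^2A)/\eta+\eta SAT$. Moreover, with probability at least $1-3\delta$, we have $\tau=T$ and*

$$\mathrm{Reg}_T\le2\sum_tU_t+\mathcal O\big(K\sqrt{SAT\iota}+SA\iota\big).$$

*Proof.* The feasible sets are convex and nested. For $q$ feasible in episode $t\le\tau$, optimality gives $F_t(q)\ge F_t(\hat q_t)+\mathrm{KL}(q\|\hat q_t)/\eta$, where the divergence is unnormalized. Add $\langle q,\hat\ell_t\rangle$ and minimize the right side over all $q\ge0$:

$$F_{t+1}(q)\ge F_t(\hat q_t)+\frac1\eta\sum_{s,a}\hat q_t(s,a)\big(1-e^{-\eta\hat\ell_t(s,a)}\big).$$

Using $1-e^{-x}\ge x-x^2/2$ and $\hat q_t\hat\ell_t\le1$, and telescoping,

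$$\widehat{\mathrm{Reg}}\le\frac{K\ln(S^2A)}\eta+\eta\sum_{t\le\tau}\sum_{s,a}\hat\ell_t(s,a).\tag{9}$$

With (6), this proves the first claim.

As in Neu (2015), $\gamma\hat\ell_t\le\ln(1+\gamma\ell_tI_t/u_t)$, so $\mathbb E_te^{\gamma(\hat\ell_t-\ell_t)}\le1$ at each pair for $t\le\tau$. Hence, with probability at least $1-\delta$, every pair has $\sum_{t\le\tau}(\hat\ell_t-\ell_t)\le\Lambda/\gamma$.

On $\{\tau=T\}$, let $q^*$ be the best occupancy measure and write

$$\mathrm{Reg}_T=\sum_t\langle q_t-\hat q_t,\ell_t\rangle+\sum_t\langle\hat q_t,\ell_t-\hat\ell_t\rangle+\sum_t\langle\hat q_t-q^*,\hat\ell_t\rangle+\sum_t\langle q^*,\hat\ell_t-\ell_t\rangle.$$

The first sum is at most $\sum_tU_t$. Since $0\le\langle\hat q_t,\hat\ell_t\rangle\le K$, (6) and Azuma's inequality bound the second by $\sum_tU_t+\gamma SAT+K\sqrt{2T\ln(1/\delta)}$, except with probability $\delta$. By (9), the third is at most $K\ln(S^2A)/\eta+\eta SAT+SA\Lambda$. The fourth is at most $K\Lambda/\gamma$. □

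# B Proofs for Confidence Sets

## B.1 Proof of Proposition 1

Merge all symbols outside the support of $\tilde p$ into one, which leaves $\mathsf h^2(p,\tilde p)$ unchanged. A majority vote over $\mathcal O(\iota)$ batches has error at most $e^{-\iota}/2$. Rounding its acceptance probability gives a deterministic test with error at most $e^{-\iota}$. For large $C$, the $j$ available samples suffice.

A constraint can exclude the true row only if a test errs. There are at most $SAT$ tests, so this has probability at most $\delta/8$. The same union bound gives the claim for $\tilde P=P$. The Bernstein sets supply (2), and Hellinger balls are convex. □

## B.2 Proof of Proposition 2

Fix a row with $N\ge1$ observations and prediction $\tilde p$. Let $n_j(y)$ count the symbol $y$ among the first $j$ observations. For every $j\le N$,

$$\kappa\Lambda\ge\sum_y\Phi\big(n_j(y),j\tilde p(y)\big),\qquad \Phi(a,b)=a\ln(a/b)-a+b\ge0 .$$

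Take as checkpoints $N$ and the powers of two up to $N$. There are at most $\log_2(4T)$ of them. Every observed symbol $y$ other than the first has consecutive checkpoints $j<j'\le2j$ with $n_j(y)=0$ and $n_{j'}(y)\ge1$.

If $j\tilde p(y)\ge1/5$, then $y$ contributes at least $1/5$ at $j$. Otherwise $j'\tilde p(y)<2/5$, and $y$ contributes at least $\Phi(1,2/5)>1/5$ at $j'$. Summing over the checkpoints proves the claim. □

## B.3 Admissible Sets Are Wide in Random Directions

Let $d$ and $w$ be even. Take successors $y_1,\dots,y_d$ and $w$ *lanes*, with the lanes grouped into partner pairs. A *random assignment* sends $y_{2j-1}$ to a uniform lane and $y_{2j}$ to its partner, independently for each $j\le d/2$. Let $Y_i$ be the set sent to lane $i$, and let $\mu_i=|Y_i|/d$.

For $d\le n\le T$, put

$$\lambda=10^{-5},\qquad\varepsilon=\sqrt{\lambda\min\{d,w\sqrt d\}/n}.$$

Define the *excess* of a closed set $\mathcal C$ on lane $i$ by

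$$\psi_i(\mathcal C)=\min\Big\{\varepsilon\mu_i,\ \max_{p\in\mathcal C}\,(p(Y_i)-\mu_i)_+\Big\},\qquad\psi_i(\varnothing)=0.$$

Call $\mathcal C$ *narrow* if $\sum_i\psi_i(\mathcal C)<\varepsilon/2$.

**Lemma 4.** *Fix one row of an admissible rule and its prediction. Suppose its stream is uniform on $\{y_1,\dots,y_d\}$ and independent of the random assignment. Then $\mathcal C^n$ is narrow with probability at most $3/16$.*

*Proof.* Let $\nu$ put mass $1/w$ on each of $\pm1$ and the rest on $0$. For $\sigma\sim\nu^{\otimes d/2}$, define

$$p_\sigma(y_{2j-1})=\frac{1+\varepsilon\sigma_j}d,\qquad p_\sigma(y_{2j})=\frac{1-\varepsilon\sigma_j}d.$$

Draw $Z\sim p_\sigma^{\otimes n}$. Let $M$ be the marginal law of $Z$, and let $M_0$ be the law of $n$ uniform samples.

**Step 1: $M$ is close to $M_0$.** Put $x=2n\varepsilon^2/d=2\lambda\min\{1,w/\sqrt d\}$. For an independent copy $\bar\sigma$ of $\sigma$,

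$$1+\chi^2(M\|M_0)=\mathbb E\Big(1+\frac{2\varepsilon^2}d\sum_j\sigma_j\bar\sigma_j\Big)^n\le\Big(1+\frac4{w^2}(\cosh x-1)\Big)^{d/2}\le e^{8\lambda^2}.$$

Hence $\mathrm{TV}(M,M_0)\le2\lambda$.

**Step 2: $\sigma$ is close to a vector independent of the data.** The mutual information satisfies

$$I(\sigma;Z)\le n\,\mathbb E\,\chi^2(p_\sigma\|\mathrm{unif})=2n\varepsilon^2/w\le2\lambda d/w.$$

Let $\nu_j$ be the law of $\sigma_j$ given $Z$ and $\sigma_1,\dots,\sigma_{j-1}$. Given $Z$, generate the pairs $(\sigma_j,\sigma'_j)$ in order, each from a maximal coupling of $\nu_j$ and $\nu$. Then $(\sigma,Z)$ has its original law, while $\sigma'\sim\nu^{\otimes d/2}$ is independent of $Z$.

Write $k_j=\mathrm{KL}(\nu_j\|\nu)$. By (5), Cauchy–Schwarz and $\mathsf h^2\le\mathrm{KL}$,

$$\mathrm{TV}(\nu_j,\nu)\le\sum_{z=\pm1}|\nu_j(z)-\nu(z)|\le2\sqrt{2k_j/w}+k_j\le\frac1{128w}+257k_j.$$

The chain rule gives $\sum_j\mathbb Ek_j=I(\sigma;Z)$. So the number $J$ of indices with $\sigma_j\ne\sigma'_j$ satisfies

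$$\mathbb EJ\le\frac dw\Big(\frac1{256}+514\lambda\Big).$$

**Step 3: coverage forces excess.** The set $Y'=\{y_{2j-1}:\sigma'_j=1\}\cup\{y_{2j}:\sigma'_j=-1\}$ has the same law as each $Y_i$ and is independent of $Z$. We have

$$p_\sigma(Y')-\frac{|Y'|}d=\frac\varepsilon d\sum_j\sigma_j\sigma'_j\le\frac{\varepsilon|Y'|}d .$$

The excess of $\mathcal C^n$ on $Y'$ is therefore at least

$$\frac\varepsilon d\Big(\mathbf 1\{p_\sigma\in\mathcal C^n\}\sum_j\sigma_j^2-2J\Big).$$

Given $\sigma$, coverage holds with probability at least $1-\delta$. Also $\mathbb E\sum_j\sigma_j^2=d/w$. Sum over the $w$ lanes and pass from $M$ to $M_0$, using $0\le\sum_i\psi_i\le\varepsilon$. Under $M_0$,

$$\mathbb E\sum_i\psi_i(\mathcal C^n)\ge\varepsilon\Big(1-\delta-\frac1{128}-1030\lambda\Big)\ge\frac{29}{32}\,\varepsilon .$$

Markov's inequality for $\varepsilon-\sum_i\psi_i$ finishes the proof. □

# C Proofs of the Regret Bounds

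## C.1 Proof of Theorem 1

Call an entry *heavy* in episode $t$ if $P(s'|s,a)>\beta_t(s,a)$. An entry larger than $c_0\iota/j$ is absent from $j$ samples with probability at most $e^{-2\iota}$. By a union bound, with probability at least $1-\delta$, every heavy entry has already been observed. Each row then has at most $D$ heavy entries in every episode.

Fix $t\le\tau$ and a layer $k$, and let $V(s,a,s')=\sum_{y\in\mathcal S_k}|f_y(s,a,s')|\le2$. Pinsker's inequality and the Markov property give

$$\sum_{s,a,s'}q(s,a)P(s'|s,a)V^2\le2\sum_{j<k}I(s_{j+1};s_k\mid s_j,a_j)\le2\sum_{j<k}\big[\mathrm{Ent}(s_k|s_j)-\mathrm{Ent}(s_k|s_{j+1})\big]\le2\ln S.$$

Every $\hat P\in\mathcal C_t$ satisfies $|\hat P-P|\le\sqrt{P\beta}\,\mathbf 1\{\text{heavy}\}+2\beta$. This bound does not depend on $\hat P$, so (8) may be summed over $y$ with a different kernel for each $y$. Applying Cauchy–Schwarz in each layer yields

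$$U_t\le K\sqrt{2DW_t\ln S}+22K^2S^2W_t.$$

Lemmas 1 and 3 and Cauchy–Schwarz over $t$ complete the proof. □

## C.2 Proof of Theorem 2

Work on the event used for Theorem 1 and the event that all tests accept. Since $D\le d$, Theorem 1 gives the bound with $d$ in place of $\varphi(d)$.

Every row of every $\hat P\in\mathcal C_t$ now has $\mathsf h^2(\hat P,P)\le C\sqrt d\,\beta_t$. The law of total variance, applied to the indicator of visiting $y$, gives $\sum_{s,a,s'}q(s,a)P(s'|s,a)f_y^2\le q(y)$. By (5), (8) and Cauchy–Schwarz,

$$|q^{\hat P}(y)-q(y)|=\mathcal O\Big(\sqrt{q(y)\sqrt d\,W}+K^2SW\Big).$$

Since $\sum_{y\notin\mathcal S_0}\sqrt{q(y)}\le\sqrt{KS}$, we get $U_t=\mathcal O\big(\sqrt{KS\sqrt d\,W_t}+K^2S^2W_t\big)$. Lemmas 1 and 3 then give the bound with $(S/K)\sqrt d$ in place of $\varphi(d)$. □

## C.3 Proof of Theorem 3

The instance has a safe branch and a slightly worse risky branch. Lemma 4 forces the estimator to make the risky branch look better.

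**The kernel.** Replace $d$ by the largest power of two at most $\min\{d,S/4\}$. The new value is at least $\max\{2,d/8\}\ge d^{1/4}$, so $R$ changes by at most a constant factor. Let $m$ be the largest power of two at most $S/8$, and set

$$w=2\lfloor S/(8K)\rfloor,\qquad h=\lceil\log_dm\rceil,\qquad H=K-h-2 .$$

Condition (4) gives $K\ge12$, $m\ge8$, $h\le5K/12$, $H\ge K/3$ and $S/(8K)\le w\le S/(4K)$. The transitions are as follows.

- At the initial state, action 1 enters a deterministic *safe chain* $z_1,\dots,z_{K-1}$.
- Every other action enters a tree with $\min\{d^j,m\}$ nodes in layer $j\le h$. Nodes in a layer have equally many children, and moves to children are uniform whatever the action. The $m$ leaves are the *choice states*.
- From a choice state $x$, every action leads uniformly to $y_1,\dots,y_d$ in layer $h+1$.
- A successor in $Y_i$ enters lane $i$, a deterministic chain $v_{h+2,i},\dots,v_{K-1,i}$.

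All chains end at the terminal state. This uses at most $K+1+2m+d+wH\le S$ states. The remaining states are unreachable, lie in layer 1, and lead to $z_2$.

Let $n=\lceil16T/(mA)\rceil$, so that $d\le n\le T$. Take $\varepsilon$ as in Appendix B.3 and put $\Delta=\varepsilon/80$. Then

$$H\Delta T\ge cR,\qquad\varepsilon^2\le S^2A/T.\tag{10}$$

By locality, the sets $\mathcal C^n(x,a)$ at choice states do not depend on the assignment. By Lemma 4 and averaging, we can fix an assignment for which $\Pr\{\mathcal C^n(x,a)\text{ is narrow}\}$, averaged over the $mA$ choice pairs, is at most $3/16$.

**The adversary.** Call a choice pair narrow in episode $t$ if its current set is narrow. Call $x$ *open* if some pair $(x,a)$ is not narrow. The losses are:

- $1$ at every lane state;
- $1-\Delta$ at $z_k$ for $k\ge h+2$;
- $1$ at each narrow pair $(x,a)$ with $x$ open;
- $0$ elsewhere.

The sets are nested, so narrow pairs stay narrow. At each $x$, an action that becomes narrow last, or never, is never charged. Comparing with the policy that enters the tree and uses these actions gives

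$$\widehat{\mathrm{Reg}}\ge\sum_{t\le\tau}G_t,\qquad G_t=\langle\hat q_t,\hat\ell_t\rangle-\sum_{k,i}\mu_i\,\hat\ell_t(v_{k,i},1).\tag{11}$$

Let $O_t$ indicate that $t\le\tau$ and that at least half of the choice states are open. Since $\sum_a\mathbb EN_T(x,a)\le T/m$, the average of $\Pr\{N_T(x,a)>n\}$ over choice pairs is at most $1/16$. The expected fraction of narrow pairs in episode $T$ is thus at most $1/4$, and so is the expected fraction of choice states that are not open. By Markov's inequality and coverage,

$$\mathbb EO_t\ge\tfrac12-\delta\ge\tfrac7{16}.\tag{12}$$

**Estimated regret in one episode.** Fix $t\le\tau$. Let $\theta$ be the probability of entering the tree, and let $g=m^{-1}\sum_{x,a}\pi_t(a|x)\ell_t(x,a)$. The regret against the safe policy in this episode is $\theta(H\Delta+g)$. This formula is nonnegative and also holds after $\tau$. Put

$$r_t=\min\{\theta(H\Delta+g),H\Delta\},\qquad\xi_t=20K^2SW_t.$$

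With $u(v)=\sum_au(v,a)$, define

$$b(v)=1-\frac{q(v)}{u(v)+\gamma}\ge0,\qquad b_k=\sum_i\mu_i\,b(v_{k,i}).$$

At a lane state $v=v_{k,i}$ we have $q(v)=\theta\mu_i$. By (7),

$$u(v)-q(v)=q(v)\frac{u(v)-q(v)}{u(v)}+\frac{(u(v)-q(v))^2}{u(v)}\le\theta\mu_ib(v)+\xi_t,$$

and the final bound is trivial if $u(v)=0$.

For $y=z_k$, the function $f_y$ vanishes on every transition of positive probability. So (2) and (8) show that $u(z_k)$ and $\hat q(z_k)$ are within $\xi_t$ of $q(z_k)=1-\theta$.

By (6), the learner's expected estimated loss in a lane layer $k$ is therefore at least

$$1-\Delta(1-\theta)-\theta b_k-(w+2)\xi_t-(w+1)\gamma A .$$

The comparator's is at most $1-b_k$, because $\mathbb E_t\hat\ell_t(v,1)\le1-b(v)$. The other layers contribute nonnegatively to $G_t$, and $H(w+2)\le S$. Hence

$$\mathbb E_tG_t\ge(1-\theta)\sum_k(b_k-\Delta)-S\xi_t-\gamma SA.\tag{13}$$

**One of the two regrets is large.** We claim that

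$$5r_t+(1-\theta)\sum_k(b_k-\Delta)\ge H\Delta\,(5O_t-1).\tag{14}$$

If $O_t=0$, this follows from $b_k\ge0$. If $O_t=1$, then since $r_t\ge\theta H\Delta$, it suffices to show that $r_t=H\Delta$ or that $b_k\ge5\Delta$ for every $k$. There are three cases.

*Case 1: $\theta\le4H\Delta$.* Every lane state has

$$b(v)\ge\frac\gamma{\theta+\gamma}\ge\min\Big\{\frac12,\frac{\gamma}{8H\Delta}\Big\}\ge5\Delta,$$

because $\gamma\ge KS^2A/T\ge H\varepsilon^2$ by (10).

*Case 2: $\theta>4H\Delta$ and $g>1/4$.* Then $\theta g\ge H\Delta$, so $r_t=H\Delta$.

*Case 3: $\theta>4H\Delta$ and $g\le1/4$.* Given that it enters the tree, the learner uses a pair that is not narrow with probability at least $1/2-g\ge1/4$. Put

$$\bar\psi_i=\frac1m\sum_{x,a}\pi_t(a|x)\,\psi_i\big(\mathcal C^{N_t(x,a)}(x,a)\big).$$

Then $\sum_i\bar\psi_i\ge\varepsilon/8$ and $\bar\psi_i\le\mu_i$. Fix $i$. At every choice pair select the member of its set that maximizes the mass of $Y_i$, and keep the true rows elsewhere. This kernel lies in $\mathcal C_t$, so $u(v_{k,i})\ge\theta(\mu_i+\bar\psi_i)$. Therefore

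$$b_k\ge\sum_{i:\,\mu_i>0}\frac{\mu_i\bar\psi_i}{\mu_i+\bar\psi_i}\ge\frac\varepsilon{16}=5\Delta .$$

This proves (14).

**Summation.** Sum (13) and (14) over $t\le\tau$ and take expectations. By (11) and (12),

$$5\,\mathbb E\sum_{t\le\tau}r_t+\mathbb E\,\widehat{\mathrm{Reg}}+\gamma SAT+S\,\mathbb E\sum_t\xi_t\ \ge\ H\Delta T .$$

By Lemma 1, the last term on the left is $\mathcal O(K^2S^3A\iota^2)$, which is at most $H\Delta T/4$ under (4).

If $\mathbb E\,\widehat{\mathrm{Reg}}+\gamma SAT\ge H\Delta T/4$, the second alternative of the theorem holds. Otherwise $\mathbb E\sum_{t\le\tau}r_t\ge H\Delta T/10$. This sum lies in $[0,H\Delta T]$, so it is at least $H\Delta T/20$ with probability at least $1/20$. It is also at most $\mathrm{Reg}_T$, so (10) gives the first alternative.

**A fixed loss function.** At the choice states, charge loss 1 to every action except action 1 in all episodes. Call $x$ open if $(x,1)$ is not narrow. Take $n=\min\{T,\lceil16T/m\rceil\}$, and choose the assignment by averaging over the pairs $(x,1)$.

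Action 1 is never charged, which gives (11). We have $\Pr\{N_T(x,1)>n\}\le1/16$, which gives (12). In Case 3, the learner still uses a pair that is not narrow with conditional probability at least $1/2-g$. The other steps are unchanged, except that now $H\Delta T\ge cR/\sqrt A$. Condition (4) still absorbs the lower-order term. □
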